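\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\unif}{\stackrel{{\scriptscriptstyle ?}}{=}}
\newcommand{\sh}[1]{\mathit{sh}_{#1}}
\newcommand{\var}{\mathit{var}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Semiloop Unification with One Variable Sequence in the Rule Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Semiloop Unification with One Variable Sequence}
\institute{}
\maketitle

\begin{abstract}
Schematic unification asks whether every member of a recursively generated sequence of first-order unification problems is unifiable. In its basic form, \emph{semiloop unification}, the sequence arises by repeatedly unfolding a single variable $L_0$ with a rule $L_i\mapsto t_i$, where $t_i$ contains $L_{i+1}$ and results from $t_0$ by adding $i$ to all indices. We prove that this problem is decidable whenever the other variables of the rule come from one sequence $X_0,X_1,\dots$. This case was left open by Cerna. We need no stability hypothesis and no restriction on index offsets or repeated variables. The proof shows that every positive instance can be extended by a periodic system of definitions, and that unifiability of such systems, including the occurs check, is decidable. A short reduction shows that one sequence cannot be replaced by two. We do not obtain a complexity bound.
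\end{abstract}

\section{Introduction}
Consider the equation $L_0\unif h(Y_0,h(Y_1,Y_0))$ together with the rule
\[ L_i\mapsto h(h(X_i,h(X_{i+d},X_i)),L_{i+1})\qquad(i\ge 0). \]
Unfolding $L_0$ a total of $n$ times gives an ordinary unification problem, the $n$-th instance. For $d=1$ all instances are unifiable. For $d=5$ the instances up to $n=13$ are unifiable, and the next one fails the occurs check. Both examples are due to Cerna~\cite{Cerna21,Cerna23}. They raise the question of how one can tell that a failure will never come.

The question originates in the analysis of inductive proofs by resolution. There a recursively described refutation is correct only if the unification problems of all its instances are solvable~\cite{CLL21}. Cerna~\cite{Cerna21} isolated the case of one recursive term, called a \emph{semiloop}, and studied rules whose ordinary variables come from one sequence. He gave a sufficient condition for unifiability and left decidability open. His later algorithm~\cite{Cerna23} accepts more general input, but its completeness theorem assumes \emph{$\infty$-stability}, a condition on infinitely many instances.

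We settle the decidability question. Call the number of variable sequences in the rule, not counting $L$, the \emph{width} of a semiloop. Our main result (Theorem~\ref{thm:main}) is that
\begin{center}
\emph{schematic unifiability is decidable for all semiloops of width at most one.}
\end{center}
The initial problem may be any finite set of equations in which $L$ occurs only as $L_0$. It may use any number of sequences and may share variables with the rule. At width two the problem is undecidable (Proposition~\ref{prop:two}), so the bound is exact.

Earlier methods wait until the bindings that are still relevant repeat up to renaming, and so they need a bound on the size of these bindings. We prove a weaker form of repetition that always holds at width one: unless the unfolding becomes trivial, some non-trivial \emph{generalization} of the bindings reproduces itself (Theorem~\ref{thm:invariant}). This generalization already forces periodic definitions of all but finitely many variables (Theorem~\ref{thm:extension}). Whatever it leaves out can then be checked by a decision procedure for periodic definitions (Theorem~\ref{thm:closed}). That procedure allows any number of sequences and mutual recursion, provided that all but finitely many variables are defined.

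The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:semiloop} defines the problem. Section~\ref{sec:runs} introduces runs, and Section~\ref{sec:properties} establishes their structure. Section~\ref{sec:closed} treats periodic definitions, Section~\ref{sec:decide} presents the algorithm, and Section~\ref{sec:conclusion} lists open problems.

\subsection{Related work}
The closest work is~\cite{Cerna21,Cerna23}. From it we take the formalism, and the idea of solving the instances incrementally while keeping only what matters for later ones. Unification of \emph{primal grammars}~\cite{HG97} is decidable, but involves only finitely many first-order variables. Leitsch and Lolic~\cite{LL24} prove undecidability for a much richer language of schematic terms that expresses the primitive recursive functions.

Semiloops are also related to derivations with one binary Horn clause. Termination of such a derivation is decidable for ground goals~\cite{SS88} and for linear goals~\cite{Devienne90}, and it is undecidable in general~\cite{DLR93}. The positive results do not cover our problem, because the initial equations may repeat variables. The use of shift invariance to turn one derived equation into a periodic family, as in Theorem~\ref{thm:extension}, also underlies Devienne's weighted graphs~\cite{Devienne90}.

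Comparing recursively defined infinite trees by means of deterministic pushdown automata is classical; see Courcelle~\cite{Courcelle83}. It does not suffice here, since equality of infinite trees ignores the occurs check. In Section~\ref{sec:closed} we attach numerical colours to the trees so that the comparison accounts for the occurs check as well.

\section{Preliminaries}\label{sec:prelim}
A variable $Y_i$ consists of a \emph{symbol} $Y$ and an \emph{index} $i\in\N$. Terms are finite and are built from variables and function symbols. We write $\var(s)$ for the variables of $s$, $s|_p$ for its subterm at position $p$, and $|s|$ for the number of its positions. The \emph{shift} $\sh{d}(s)$ results from $s$ by adding $d$ to every index. Substitutions are written in postfix notation. These notions extend to tuples and to sets of equations, and an equation between tuples is read componentwise.

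A \emph{system} is a possibly infinite set of equations. It is \emph{finitely unifiable} if each of its finite subsets is unifiable. It \emph{entails} an equation $e$ if it has a finite subset all of whose unifiers unify $e$. Adding entailed equations preserves finite unifiability.

A unifier $\mu$ of a finite system $P$ is \emph{most general} (an mgu) if every unifier of $P$ agrees on $\var(P)$ with $\mu\kappa$ for some $\kappa$. We use two standard facts~\cite{BS01}.
\begin{itemize}
\item[(U1)] A unifiable $P$ has an idempotent mgu $\mu$ that uses only variables of $P$. The variables of $P\mu$ are exactly those variables of $P$ that $\mu$ fixes. Every unifier $\theta$ of $P$ agrees with $\mu\theta$ on $\var(P)$.
\item[(U2)] If $\mu$ is an mgu of $P$, then every non-variable subterm of $P\mu$ equals $q\mu$ for a non-variable subterm $q$ of $P$.
\end{itemize}
By an idempotent mgu we always mean one as in (U1).

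\section{Semiloop Unification}\label{sec:semiloop}
\begin{definition}[Semiloop]\label{def:semiloop}
Fix a symbol $L$. A \emph{semiloop} is a pair $(U,t)$, where
\begin{itemize}
\item $U$ is a finite system in which $L$ occurs only as $L_0$, and
\item $t$ is a non-variable term that contains $L_1$ and no other variable with symbol $L$.
\end{itemize}
Its \emph{width} is the number of variable symbols other than $L$ in $t$. Put $t_i=\sh{i}(t)$. The \emph{$n$-th instance} is
\[ U^n=U\{L_0\mapsto t_0\}\cdots\{L_{n-1}\mapsto t_{n-1}\}. \]
The semiloop is \emph{schematically unifiable} if every $U^n$ is unifiable.
\end{definition}
Both $L_0$ and $L_1$ may occur many times. Semiloops are primitive schematic unification problems in the sense of~\cite{Cerna23}. In~\cite{Cerna21} the initial problem is $L_0\unif s$, where $s$ shares no variable symbol with the rule, and indices increase towards the root. If the rule uses $X_0,\dots,X_c$, then the renaming $X_j\mapsto X_{n-1+c-j}$ turns the $n$-th problem of that sequence into our $n$-th instance for the mirrored rule. Hence the problems studied there are semiloops of width one.

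For $n\le m\le\infty$ let $T[n,m)=\{L_i\unif t_i\mid n\le i<m\}$.

\begin{lemma}\label{lem:system}
$(U,t)$ is schematically unifiable iff $U\cup T[0,\infty)$ is finitely unifiable.
\end{lemma}
\begin{proof}
Eliminating $L_0,\dots,L_{n-1}$ in this order from $U\cup T[0,n)$ gives $U^n$.\qed
\end{proof}

\begin{definition}[Closed Periodic System]\label{def:closed}
Let $U$ and $F$ be finite systems and $M\ge1$. The \emph{periodic system} $(U,F,M)$ is $U\cup\bigcup_{i\ge0}\sh{Mi}(F)$. It is \emph{closed} if, for every variable $Y_j$ of $F$, there is $b\equiv j\pmod M$ such that $F$ contains
\[ Y_b\unif q\ \text{ with $q$ not a variable},\qquad\text{or}\qquad Y_{b+M}\unif Y_b. \]
We call these \emph{defining equations}. An \emph{extension} of a semiloop $(U,t)$ is a periodic system $(U,F,M)$ with $T[0,M)\subseteq F$.
\end{definition}
Defining equations may refer to larger as well as smaller indices, and $F$ may contain further equations of any form.

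\begin{example}\label{ex:main}
Let $u(x,y)=h(x,h(y,x))$. The semiloop of the introduction with $d=1$ has $U=\{L_0\unif u(Y_0,Y_1)\}$ and $t=h(u(X_0,X_1),L_1)$. A closed extension is given by $M=1$ and $F=\{L_0\unif t,\ X_0\unif u(X_2,X_3)\}$.
\end{example}

\section{Runs}\label{sec:runs}
In Sections~\ref{sec:runs} and~\ref{sec:properties} the term $t$ has exactly one variable symbol $X$ besides $L$. We may assume that $X_0$ occurs in $t$. Indeed, if the least index of $X$ in $t$ is $a$, we replace $X_0,\dots,X_{a-1}$ in $U$ by new variables and subtract $a$ from all other indices of $X$. Let $c$ be the largest index of $X$ in $t$, and put
\[ W_n=(L_n,X_n,\dots,X_{n+c-1}). \]
Apart from members of $W_n$, the equation $L_n\unif t_n$ has just two variables, $X_{n+c}$ and $L_{n+1}$. A run solves these equations one at a time. Its unifiers take values in terms over a reserved pool of variables, called \emph{holes}.

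\begin{definition}[Run]\label{def:run}
Let $P$ be a finite system that contains no $L_j$ with $j>n_0$ and no $X_j$ with $j\ge n_0+c$. Suppose that $P\cup T[n_0,\infty)$ is finitely unifiable. The \emph{run} from $P$ at stage $n_0$ starts with an mgu $\sigma_{n_0}$ of $P\cup\{W_{n_0}\unif W_{n_0}\}$ whose values contain no variables other than holes. At stage $n\ge n_0$,
\begin{itemize}
\item $V_n$ is the set of holes in the values of $\sigma_n$, and
\item the \emph{state} is $S_n=W_n\sigma_n$, with first component $\ell_n=L_n\sigma_n$.
\end{itemize}
\emph{Step $n$} extends $\sigma_n$ by $X_{n+c}\mapsto z$ and $L_{n+1}\mapsto z'$, where $z,z'$ are new holes. It then takes an idempotent mgu $\mu_n$ of $\ell_n\unif t_n\sigma_n$ and sets $\sigma_{n+1}=\sigma_n\mu_n$. The run is \emph{degenerate} if some $\ell_n$ is a hole.
\end{definition}
Thus $\sigma_n$ is an mgu of $P\cup T[n_0,n)$. The run of a schematically unifiable semiloop is the run from $U\cup T[0,n_0)$ at a stage $n_0$ that exceeds all indices in $U$.

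\begin{lemma}\label{lem:steps}
Every step $n$ of a run has the following properties.
\begin{itemize}
\item[(a)] If $\ell_n$ is a hole, then $\mu_n$ moves only this hole, and $\ell_{n+1}$ is a hole.
\item[(b)] If $\ell_{n+1}$ is not a hole, then $|V_{n+1}|\le|V_n|$.
\item[(c)] If $\ell_{n+1}$ is not a hole and $|V_{n+1}|=|V_n|$, then $\mu_n$ can be chosen to be of one of two kinds. A \emph{read} fixes all of $V_n$. A \emph{write} fixes $z$ and moves exactly one $y\in V_n$; moreover, $y\mu_n$ is a non-variable term containing $z$, and $y$ occurs in $\ell_n$ at a position of $t$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (a) we have $\mu_n=\{\ell_n\mapsto t_n\sigma_n\}$, so $\ell_{n+1}=z'$.

The set $V_{n+1}$ consists of the members of $V_n\cup\{z,z'\}$ that $\mu_n$ fixes. If $\ell_{n+1}=z'\mu_n$ is not a hole, then $z'$ is moved. If no member of $V_n$ is moved, then $t_n\sigma_n\mu_n=\ell_n$ does not contain $z$, so $z$ is moved too. In either case at least two holes are moved, which proves (b).

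In case (c) exactly two holes are moved. If they are $z'$ and $z$, the step is a read. Otherwise they are $z'$ and some $y\in V_n$. Let $p$ be a position of $X_c$ in $t$. Then $\ell_n\mu_n|_p=z$. Hence $y$ occurs in $\ell_n$ at a prefix of $p$, and $y\mu_n$ contains $z$. If $y\mu_n=z$, renaming $z$ to $y$ gives a read. Otherwise the step is a write.\qed
\end{proof}

\begin{example}
Continuing Example~\ref{ex:main}, we may start at stage $0$ with the state $S_0=(u(y_1,y_2),y_3)$. Step $0$ writes $y_1\mapsto u(y_3,y_4)$ and gives $S_1=(h(y_2,u(y_3,y_4)),y_4)$. Step $1$ writes $y_2\mapsto u(y_4,y_5)$ and gives $S_2=(u(y_3,y_4),y_5)$, a renaming of $S_0$.
\end{example}

\section{Properties of Runs}\label{sec:properties}
Lemma~\ref{lem:steps} bounds the number of holes, but not the size of the states. We now separate a bounded part of the state that keeps the run going from a remainder whose size does not matter.

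In Sections~\ref{sub:active} and~\ref{sub:invariant} we fix a non-degenerate run. By Lemma~\ref{lem:steps}, after discarding finitely many stages, $|V_n|$ is a constant $k$ and every step is a read or a write. Number the holes of $V_n$ as $y^1_n,\dots,y^k_n$. In a write the new hole $z$ inherits the number of the moved hole, and all other holes keep their numbers. For a term $s$ over $V_n$ and $m\ge n$, put $s^{[m]}=s\mu_n\cdots\mu_{m-1}$. Fix a position $\lambda$ of $L_1$ in $t$. Then $\lambda$ is not empty and
\begin{equation}\label{eq:spine}
\ell_n^{[m]}|_{\lambda^{m-n}}=\ell_m\qquad(n\le m).
\end{equation}
A read makes $\ell_{n+1}$ a proper subterm of $\ell_n$, so there are infinitely many writes. Let $\omega(n)$ be the number of writes before stage $n$.

\subsection{Bounding the Active Part}\label{sub:active}
\begin{definition}[Expiry]
A term $s$ over $V_n$ \emph{has expired} at stage $m\ge n$ if $\ell_m$ is a proper subterm of $s^{[m]}$. Let $\delta_j(n)$ be the least value of $\omega(m)$ over the stages $m$ at which $y^j_n$ has expired, and $\infty$ if there is no such stage.
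\end{definition}

\begin{lemma}\label{lem:expiry}
\begin{itemize}
\item[(a)] If $s$ has expired at stage $m$ and $m'\ge m$, then $s^{[m']}$ is not a subterm of $S_{m'}$.
\item[(b)] If $y^{j'}_m$ occurs in $(y^j_n)^{[m]}$, then $\delta_j(n)\le\delta_{j'}(m)$. In particular, each $\delta_j$ is non-decreasing.
\item[(c)] For every $n$ there is $j$ with $\delta_j(n)\le\omega(n)+k|t|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $e=m'+c$. Since $X_i$ occurs in $t_i$, every component of $S_{m'}^{[e]}$ is a subterm of $\ell_{m'}^{[e]}$. By~\eqref{eq:spine} this is a subterm of $\ell_m^{[e]}$, which is a proper subterm of $s^{[e]}$. If $s^{[m']}$ were a subterm of $S_{m'}$, then $s^{[e]}$ would be a proper subterm of itself.

(b) Whenever $y^{j'}_m$ has expired, so has $y^j_n$. For the second statement, note that $y^j_{n+1}$ occurs in $y^j_n\mu_n$.

(c) By~\eqref{eq:spine}, every prefix of $\lambda\lambda\cdots$ is a position of an instance of $\ell_n$. So some prefix $p$ is the position of a hole $y^j_n$ in $\ell_n$. Let $e$ be maximal such that $\lambda^e$ is a prefix of $p$. Then $y^j_n$ has expired at stage $n+e+1$. It remains to count the writes among the steps $m$ with $n\le m\le n+e$.

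For such $m$ we have $\ell_m=s^{[m]}$, where $s=\ell_n|_{\lambda^{m-n}}$ is a term over $V_n$. The hole moved by a write at step $m$ occurs in $s^{[m]}$ at a position of $t$. Hence it occurs in some $(y^i_n)^{[m]}$ at a position $p'$ that is a suffix of a position of $t$. From stage $m+1$ on, this position carries a function symbol. So different writes give different pairs $(i,p')$, and there are at most $k|t|^2$ such pairs.\qed
\end{proof}

\begin{lemma}\label{lem:separation}
There are $B\in\N$ and a proper subset $J$ of $\{1,\dots,k\}$ with the following property. For every $N$ there is a stage $n_1$ such that the interval $I=\{n\ge n_1\mid\omega(n)\le\omega(n_1)+N\}$ satisfies
\begin{equation}\label{eq:gap}
\delta_j(m)\le\omega(m)+B<\delta_{j'}(n)\qquad\text{for all }n,m\in I,\ j\notin J,\ j'\in J.
\end{equation}
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,k\}$ let $g_J(n)=\min_{j\in J}\delta_j(n)-\omega(n)$, where $\min\emptyset=\infty$. Choose $J$ maximal such that $g_J$ has no finite upper bound. Such a set exists because $g_\emptyset=\infty$, and it is a proper subset by Lemma~\ref{lem:expiry}(c). By maximality there is $B$ with $g_{J\cup\{j\}}\le B$ for all $j\notin J$.

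Given $N$, choose $n_1$ with $g_J(n_1)>N+B$. For $n,m\in I$ and $j'\in J$,
\[ \delta_{j'}(n)\ge\delta_{j'}(n_1)>\omega(n_1)+N+B\ge\omega(m)+B. \]
In particular $g_J(m)>B$. For $j\notin J$, the bound $g_{J\cup\{j\}}(m)\le B$ therefore gives $\delta_j(m)\le\omega(m)+B$.\qed
\end{proof}

\begin{definition}[Core]
Fix $B$ and $J$ as in Lemma~\ref{lem:separation}. A term over $V_n$ is \emph{active} if it contains some $y^j_n$ with $j\notin J$, and \emph{passive} otherwise. The \emph{core} $\widehat S_n$ results from $S_n$ by replacing every maximal occurrence of a passive subterm by a new variable, a different one for each occurrence. We call these \emph{cut variables}.
\end{definition}

\begin{lemma}\label{lem:core}
There are stages $n<m$ such that
\begin{itemize}
\item[(i)] $s^{[m]}$ is passive for every passive term $s$ over $V_n$,
\item[(ii)] the first component of $\widehat S_n$ is not a variable, and
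\item[(iii)] $\widehat S_n$ and $\widehat S_m$ are equal up to renaming.
\end{itemize}
\end{lemma}
\begin{proof}
Take $n_1$ and $I$ from Lemma~\ref{lem:separation} for a large $N$. By~\eqref{eq:gap} and Lemma~\ref{lem:expiry}(b), property (i) holds for any two stages of $I$. Let $I'$ consist of the stages $m\in I$ with
\[ \omega(n_1)+B+1\le\omega(m)\le\omega(n_1)+N-B. \]
There are at least $N-2B$ of them. Fix $m\in I'$.

We first show that $\ell_m$ is active. Take $j\notin J$. By~\eqref{eq:gap}, the hole $y^j_m$ has expired at some stage of $I$, so it is moved at a step $i\in I$ with $i\ge m$. By Lemma~\ref{lem:steps}(c) it occurs in $\ell_i$, which is a subterm of $\ell_m^{[i]}$. Thus $\ell_m^{[i]}$ is active, and by (i) so is $\ell_m$. Since $\ell_m$ is not a hole, (ii) holds at stage $m$.

Next we count the active subterms of $S_m$. By (U1) and (U2), every subterm of a state $S_{i+1}$ is $s\mu_i$ for a subterm $s$ of $S_i$, or is $q\sigma_{i+1}$ for a subterm $q$ of $t_i$. The second alternative is needed only for writes, because a read has $t_i\sigma_{i+1}=\ell_i$. Choose $n\in I$ with $\omega(n)=\omega(m)-B-1$. Then all but at most $(B+1)|t|$ of the distinct subterms of $S_m$ have the form $s^{[m]}$ with $s$ a subterm of $S_n$.

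No subterm of this form is active. Otherwise $s$ would be active by (i). By~\eqref{eq:gap} it would have expired at a stage $m'$ with $\omega(m')\le\omega(n)+B<\omega(m)$. Then $m'<m$, which contradicts Lemma~\ref{lem:expiry}(a).

So $S_m$ has at most $(B+1)|t|$ distinct active subterms. This bounds the depth of $\widehat S_m$ independently of $N$. The run uses finitely many function symbols, so the number of possible cores, up to renaming, is also bounded independently of $N$. For large $N$, two stages of $I'$ satisfy (iii).\qed
\end{proof}

\subsection{Invariants}\label{sub:invariant}
The next lemma says that the active part of a later state does not depend on the passive part of an earlier one.

\begin{lemma}\label{lem:cut}
Let $n<m$ satisfy Lemma~\ref{lem:core}(i). If a unifier of $T[n,m)$ maps $W_n$ to an instance of $\widehat S_n$, then it maps $W_m$ to an instance of $\widehat S_m$.
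\end{lemma}
\begin{proof}
Consider
\[ P=\{W_n\unif S_n\}\cup T[n,m),\qquad \widehat P=\{W_n\unif\widehat S_n\}\cup T[n,m). \]
The run provides an mgu $\mu$ of $P$ with $W_m\mu=S_m$ and $y\mu=y^{[m]}$ for every hole $y$ of $S_n$. Let $\eta$ map each cut variable of $\widehat S_n$ to the subterm it replaced. Then $\widehat P\eta=P$, so $\theta=\eta\mu$ unifies $\widehat P$. Let $\widehat\mu$ be an idempotent mgu of $\widehat P$. It suffices to show that $W_m\widehat\mu$ is an instance of $\widehat S_m$. By (U1), $\theta=\widehat\mu\theta$ on $\var(\widehat P)$.

Let $A$ be the set of variables $x$ of $\widehat P\widehat\mu$ for which $x\theta$ is active. We claim that $\theta$ maps $A$ injectively to holes. Let $\theta'$ map the members of $A$ to distinct new variables and agree with $\theta$ elsewhere. Then $\nu=\widehat\mu\theta'$ unifies $\widehat P$. Passive holes of $S_n$ do not occur in $\widehat P$, so we may let $\nu$ agree with $\mu$ on them.

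Let $v$ be a cut variable. The term $v\theta=(v\eta)^{[m]}$ is passive by hypothesis. Hence $v\notin A$, and $v\widehat\mu$ contains no member of $A$. Since $v\eta$ contains only passive holes,
\[ v\nu=v\theta=v\eta\mu=v\eta\nu. \]
Consequently $P\nu=\widehat P\eta\nu=\widehat P\nu$, and $\nu$ unifies $P$. So $\nu=\mu\kappa$ on $\var(P)$ for some $\kappa$. Each $x\in A$ belongs to $\var(P)$ and is fixed by $\eta$ and $\widehat\mu$. Therefore $x\theta\kappa=x\mu\kappa=x\nu=x\theta'$. The terms $x\theta'$ with $x\in A$ are distinct variables, hence so are the terms $x\theta$. This proves the claim.

We now have $S_m=(W_m\widehat\mu)\theta$, where $\theta$ renames the members of $A$ to distinct active holes and maps all other variables of $W_m\widehat\mu$ to passive terms. So every position of an active subterm of $S_m$ is a position of $W_m\widehat\mu$, and the two tuples carry the same symbol there, up to this renaming. The cut variables of $\widehat S_m$ occur once each and can be matched freely. Thus $W_m\widehat\mu$ is an instance of $\widehat S_m$.\qed
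\end{proof}

\begin{definition}[Invariant]
An \emph{invariant of period $M\ge1$} is a tuple $C$ of $c+1$ terms, the first of which is not a variable, such that the following holds for all $n$. Every unifier of $T[n,n+M)$ that maps $W_n$ to an instance of $C$ also maps $W_{n+M}$ to an instance of $C$.
\end{definition}

\begin{theorem}\label{thm:invariant}
In every non-degenerate run for a rule of width one, some state is an instance of an invariant.
\end{theorem}
\begin{proof}
Take $n<m$ from Lemma~\ref{lem:core}, and let $C=\widehat S_n$ and $M=m-n$. Lemma~\ref{lem:cut} gives the required implication for this $n$. The implications for other stages differ from it only by a renaming of variables.\qed
\end{proof}

\subsection{Closed Extensions}
We now apply the bound on the number of holes a second time, to the run that starts from the invariant itself.

\begin{theorem}\label{thm:extension}
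Every schematically unifiable semiloop $(U,t)$ of width at most one has a finitely unifiable closed extension.
\end{theorem}
\begin{proof}
At width zero, $(U,\{L_0\unif t\},1)$ is closed. So let the width be one, and consider the run of $(U,t)$. The initial renaming of $X$ in Section~\ref{sec:runs} is harmless, since undoing it preserves closedness.

Suppose that $\ell_n$ is a hole. By Lemma~\ref{lem:steps}(a), the steps from $n$ on move only $\ell_n$ and the holes introduced for $L_{n+1},L_{n+2},\dots$. The holes introduced for $X_{n+c},X_{n+c+1},\dots$ are never moved, so we may identify them all. Hence $M=1$ and $F=\{L_0\unif t,\ X_{n+c+1}\unif X_{n+c}\}$ give the required extension.

Otherwise, by Theorem~\ref{thm:invariant}, some $S_n$ is an instance of an invariant $C$ of period $M$. Write $C$ over variables $Y^1_0,\dots,Y^r_0$ with new symbols, and put
\begin{align*}
E_i^-&=T[n,n+Mi)\cup\{W_n\unif C\},\\
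E_i&=T[n,n+Mi)\cup\{W_{n+Mj}\unif\sh{Mj}(C)\mid 0\le j\le i\}.
\end{align*}
Let $E=\bigcup_iE_i$, and observe that $\sh{M}(E)\subseteq E$. The copies of $C$ have disjoint variables. By the definition of an invariant, every unifier of $E_i^-$ therefore extends, by matching, to a unifier of $E_i$. The new values are uniquely determined and are subterms of old values. Since $S_n$ is an instance of $C$, it follows that $U\cup T[0,\infty)\cup E$ is finitely unifiable.

Consider the run from $\{W_n\unif C\}$ at stage $n$. It starts with $r$ holes. Its states at the stages $n+Mi$ are instances of $C$, so their first components are not holes. By Lemma~\ref{lem:steps}(a) the run is non-degenerate, and by Lemma~\ref{lem:steps}(b) it never has more than $r$ holes. Extending its unifier at stage $n+Mi$ by matching, we obtain an mgu $\tau_i$ of $E_i$ whose values contain at most $r$ distinct variables.

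Put $M'=r!\,M$, and let $x$ be one of $X_n,\dots,X_{n+M-1},Y^1_0,\dots,Y^r_0$. The $r+1$ variables $x,\sh{M}(x),\dots,\sh{rM}(x)$ all occur in $E_{r+1}$. There are two possibilities.
\begin{itemize}
\item $\tau_{r+1}$ maps some $\sh{jM}(x)$ to a non-variable term. By (U2), $E$ entails an equation $\sh{jM}(x)\unif q$, where $q$ is a non-variable subterm of $E$.
\item $\tau_{r+1}$ maps $\sh{jM}(x)$ and $\sh{j'M}(x)$ to the same variable, where $0<j'-j\le r$. Then $E$ entails their equality. As $\sh{M}(E)\subseteq E$, it entails all shifts of this equality by multiples of $M$. By transitivity it entails $\sh{jM+M'}(x)\unif\sh{jM}(x)$.
\end{itemize}
Let $F_0$ consist of $T[0,M)$, the equations $W_n\unif C$, and one such entailed equation for each $x$. Put $F=\bigcup_{j<r!}\sh{jM}(F_0)$. Every variable of $F$ has symbol $L$ or $X$, or is some $Y^s_{Mj}$. Each of them has a defining equation in its residue class modulo $M'$. So $(U,F,M')$ is a closed extension. All its equations are entailed by $U\cup T[0,\infty)\cup E$, and so it is finitely unifiable.\qed
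\end{proof}

\section{Unifiability of Closed Periodic Systems}\label{sec:closed}
In this section the number of variable symbols is arbitrary.

\begin{theorem}\label{thm:closed}
It is decidable whether a closed periodic system is finitely unifiable.
\end{theorem}

\begin{example}
Let $F=\{A_0\unif g(A_1),\ B_0\unif g(g(B_1))\}$ and $M=1$. The system is finitely unifiable for $U=\{A_0\unif B_0,\ A_2\unif B_1\}$, but not for $U=\{A_0\unif B_0,\ A_3\unif B_1\}$. Yet every variable unfolds to the same infinite tree $g(g(\cdots))$. To tell the cases apart, we must record how far along an infinite branch a node lies.
\end{example}

\subsection{Counter Graphs}
\begin{definition}[Counter Graph]
The nodes of a \emph{counter graph} are the variables $Y_j$ with $Y$ in a finite set of symbols. A node is either unlabelled, or is labelled by a function symbol and has a corresponding ordered list of children. We require a threshold above which all nodes are labelled and the following holds. The label of $Y_j$ depends only on $Y$. Its $s$-th child is either a fixed node or, along a \emph{relative edge of weight $d\in\mathbb Z$}, the node $Y'_{j+d}$. The choice, the fixed node, $Y'$ and $d$ depend only on $Y$ and $s$.
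\end{definition}

We transform a closed periodic system as follows. Each step preserves finite unifiability in both directions.
\begin{enumerate}
\item Rename $Y_{Mi+b}$, for $0\le b<M$, to $Y^b_i$. This makes $M=1$.
\item Select one defining equation for each symbol of $F$. Replace every other equation $q\unif q'$ of $F$ by $A_0\unif f(q,A_1)$ and $B_0\unif f(q',B_1)$, and add $A_0\unif B_0$ to $U$. Here $A$, $B$ and $f$ are new. Decomposition recovers exactly the shifts of $q\unif q'$.
\item Introduce new symbols to name subterms. Afterwards each equation of $F$ is $Y_{b+1}\unif Y_b$ or has the flat form $x\unif f(x^1,\dots,x^a)$. Each equation of $U$ is flat or equates two variables. No variable is the left side of two flat equations.
\item For each selected equation $Y_{b+1}\unif Y_b$, delete it with all its shifts, and replace every $Y_j$ with $j>b$ by $Y_b$ throughout the system.
\end{enumerate}
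The flat equations now define a counter graph $G$, if we label the variables that do not occur by a constant. What remains is a finite set $R$ of equations between nodes.

As in the graph view of unification~\cite{PW78}, call an equivalence $\sim$ on the nodes \emph{valid} if equivalent labelled nodes have the same label and pairwise equivalent children, and $G/{\sim}$ has no directed cycle.

\begin{lemma}\label{lem:valid}
The system is finitely unifiable iff $G$ has a valid equivalence containing $R$.
\end{lemma}
\begin{proof}
If the system is finitely unifiable, let $x\sim x'$ mean that it entails $x\unif x'$. This equivalence is valid, since a clash or a cycle would be entailed by a finite subset.

Conversely, let $\sim$ be valid and contain $R$, and let $P$ be a finite subset of the system. Assign terms to the finitely many classes that meet $\var(P)$, by recursion along the acyclic quotient. A class containing the left side of an equation $x\unif f(x^1,\dots,x^a)$ of $P$ receives $f$ applied to the terms of the classes of $x^1,\dots,x^a$. Any other class receives a variable. Validity makes this well defined, and it unifies $P$.\qed
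\end{proof}

A \emph{completion} of $G$ gives a label and children to each of its finitely many unlabelled nodes, using the symbols of $G$ and one new constant. An equivalence that is valid for a completion is valid for $G$. Conversely, if $\sim$ is valid for $G$, then it is valid for the following completion. An unlabelled node copies the label and children of a labelled node of its class, and receives the new constant if its class has no labelled node.

\subsection{Certificates}
Let $G$ be a counter graph in which all nodes are labelled. For a node $x$ and a word $p$ of argument numbers, let $x\cdot p$ be the node reached from $x$ along $p$, if it exists. The relative edges form a finite weighted graph on the variable symbols. A symbol is \emph{rising} if it lies on a closed walk of positive weight in this graph.

\begin{definition}[Certificate]\label{def:cert}
A \emph{colouring} is a map $\chi$ from the nodes to some $\N^e$ such that $j\mapsto\chi(Y_j)$ is definable in Presburger arithmetic for every $Y$. Write $x\approx x'$ if, for every $p$, the nodes $x\cdot p$ and $x'\cdot p$ are both undefined or have the same label and the same colour. The colouring is a \emph{certificate} for $(G,R)$ if
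\begin{itemize}
\item[(C1)] $G$ has no directed cycle,
\item[(C2)] for every rising $Y$, the map $j\mapsto\chi(Y_j)$ takes each value only finitely often, and
\item[(C3)] $x\approx x'$ for every equation $x\unif x'$ in $R$.
\end{itemize}
\end{definition}

Under (C1) an infinite path visits no node twice. Its indices therefore tend to infinity, and from some point on it uses only relative edges. We use this observation in both directions of the next lemma.

\begin{lemma}\label{lem:cert}
$G$ has a valid equivalence containing $R$ iff $(G,R)$ has a certificate.
\end{lemma}
\begin{proof}
Given a certificate, we show that $\approx$ is valid. Only acyclicity needs proof. A cycle in $G/{\approx}$ gives a node $x$ and a non-empty word $w$ with $x\cdot w\approx x$. Then all nodes $x\cdot w^i$ exist and have the same colour. By (C1) they are distinct, and infinitely many of them have the same symbol $Y$. Two of these, far enough along the path, are joined by relative edges of positive total weight. So $Y$ is rising, which contradicts (C2).

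Conversely, let $\sim$ be valid and contain $R$. Then (C1) holds. Fix a rising symbol $Y$. There are a word $w$ and numbers $d>0$ and $N$ such that $Y_j\cdot w=Y_{j+d}$ for all $j\ge N$. For any node $x$ define
\[ H(x)=\{\,j-di\mid i\ge0,\ j\ge N,\ x\cdot w^i\sim Y_j\,\}\subseteq\mathbb Z. \]
This set has the following four properties.

\emph{It is invariant under $\sim$.} Equivalent nodes have equivalent descendants along every word.

\emph{It has at most one member in each residue class modulo $d$.} Suppose that $x\cdot w^i\sim Y_j$ and $x\cdot w^{i'}\sim Y_{j'}$, where $i\le i'$, $j,j'\ge N$ and $j\equiv j'\pmod d$. Then $Y_{j+d(i'-i)}\sim Y_{j'}$. If these two nodes were different, one would be a proper descendant of the other, and $G/{\sim}$ would have a cycle. Hence $j-di=j'-di'$.

\emph{The map $j\mapsto H(Y_j)$ takes each value only finitely often.} For $j\ge N$ the set $H(Y_j)$ contains $j$ and has at most $d$ members.

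\emph{The relation $a\in H(Y'_j)$ is Presburger definable in $a$ and $j$, for every $Y'$.} A witness $(i,j)$ in the definition of $H$ can be replaced by $(i+1,j+d)$. Consequently
\begin{equation}\label{eq:H}
H(x\cdot w^i)=H(x)+di
\end{equation}
whenever $x\cdot w^i$ exists, and $H(x)$ is empty unless all $x\cdot w^i$ exist.

Suppose that they all exist. Eventually the path uses only relative edges, so the symbol of $x\cdot w^{i+1}$ is determined by that of $x\cdot w^i$. Let $Y'$ be a symbol that recurs. There are positive integers $f,D,N'$, depending only on $Y'$ and $w$, with $Y'_j\cdot w^f=Y'_{j+D}$ for all $j\ge N'$. Here $D$ is positive because the indices tend to infinity. Some $x\cdot w^i$ is a node $Y'_j$ with $j\ge N'$. This node equals $b\cdot w^{i'}$ for some $i'$ and some $b\in\{Y'_{N'},\dots,Y'_{N'+D-1}\}$. Let $K$ be the finite set of all nodes $b$ obtained in this way from the possible symbols $Y'$. By~\eqref{eq:H}, for every node $x$,
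\[ a\in H(x)\iff\bigvee_{b\in K}\exists i,i'\ \bigl(x\cdot w^i=b\cdot w^{i'}\ \wedge\ a+di-di'\in H(b)\bigr). \]
The sets $H(b)$ are finitely many finite sets. Moreover, for any symbols $Y',Y''$ the language $\{\mathsf a^j\mathsf b^i\mathsf c^{j'}\mid Y'_j\cdot w^i=Y''_{j'}\}$ is accepted by a pushdown automaton that keeps the current index on its stack. Its Parikh image is semilinear~\cite{Parikh66}, hence Presburger definable~\cite{GS66}. This proves the fourth property.

For each rising $Y$ and each residue modulo its number $d$, give $\chi(x)$ one component. It encodes the member $a$ of $H(x)$ in that residue class by $2a+1$ if $a\ge0$ and by $-2a$ if $a<0$, and it is $0$ if there is no such member. Then $\chi$ is a colouring that satisfies (C2). Labels and colours are invariant under $\sim$, so $\sim$ is contained in $\approx$, and (C3) follows.\qed
\end{proof}

The proof does not compute the sets $H(b)$. This is unnecessary, because candidate certificates can be enumerated and checked.

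\begin{lemma}\label{lem:check}
It is decidable whether given Presburger formulas define a certificate for $(G,R)$.
\end{lemma}
\begin{proof}
The edges of $G$ are definable in $(\N,+1)$, with one copy of $\N$ for each symbol. So (C1) is expressible in the monadic second-order theory of this structure, which is decidable~\cite{Buchi62}. The rising symbols can be computed from the finite weighted graph. Condition (C2), and the requirement that the formulas define total functions, are Presburger sentences.

For (C3), associate with a node $x$ the language
\[ \mathcal L(x)=\{\,p\,f\mid x\cdot p\text{ has label }f\,\}\cup\{\,p\,\#_s\,\mathsf a^{\chi_s(x\cdot p)}\mid x\cdot p\text{ exists},\ 1\le s\le e\,\}, \]
where $\chi_s$ is the $s$-th component of $\chi$. Then $x\approx x'$ iff $\mathcal L(x)=\mathcal L(x')$.

Presburger definable sets are effectively semilinear~\cite{GS66}. So we can compute $N$, $D$ and, for all $Y$, $s$ and $0\le b<D$, natural numbers $\alpha,\beta$ with $\chi_s(Y_{N+Di+b})=\alpha i+\beta$ for all $i\ge0$. A deterministic pushdown automaton accepts $\mathcal L(x)$ as follows. While reading $p$, it keeps the current index in unary on its stack, and keeps the current symbol and the index modulo $D$ in its control state. It recognizes small indices by inspecting a bounded top segment of the stack. After reading $\#_s$, it checks the remaining input by popping $D$ stack symbols for every $\alpha$ letters, and handles the constants in its control state. Language equivalence of deterministic pushdown automata is decidable~\cite{Senizergues01}.\footnote{The stack is used only as a counter. Equivalence of deterministic one-counter automata was already decided by Valiant and Paterson~\cite{VP75}.}\qed
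\end{proof}

\begin{proof}[of Theorem~\ref{thm:closed}]
Search in parallel for a non-unifiable finite subset of the system, and for a completion of its counter graph together with a certificate. The second search is effective by Lemma~\ref{lem:check}. By Lemmas~\ref{lem:valid} and~\ref{lem:cert}, exactly one of the searches succeeds.\qed
\end{proof}

\section{Unifiability of Semiloops}\label{sec:decide}
Closedness is a syntactic condition, so the closed extensions of a semiloop can be enumerated. Algorithm~\ref{alg:main} tests them alternately with the instances.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{a semiloop $(U,t)$}
Let $\mathcal E_0,\mathcal E_1,\dots$ enumerate the closed extensions of $(U,t)$\;
\For{$n\leftarrow 0,1,2,\dots$}{
\lIf{$U^n$ is not unifiable}{\Return \textsf{False}}
\lIf{$\mathcal E_n$ is finitely unifiable (Theorem~\ref{thm:closed})}{\Return \textsf{True}}
}
\caption{Semiloop unification}\label{alg:main}
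\end{algorithm}

\begin{lemma}[Soundness]\label{lem:sound}
On a semiloop of any width, every answer of Algorithm~\ref{alg:main} is correct.
\end{lemma}
\begin{proof}
The answer \textsf{False} is correct by Definition~\ref{def:semiloop}. Every extension contains $U\cup T[0,\infty)$, so the answer \textsf{True} is correct by Lemma~\ref{lem:system}.\qed
\end{proof}

\begin{theorem}[Termination and Completeness]\label{thm:main}
Algorithm~\ref{alg:main} terminates on every semiloop of width at most one. Hence schematic unifiability is decidable for these semiloops.
\end{theorem}
\begin{proof}
Each iteration terminates by Theorem~\ref{thm:closed}. If the semiloop is not schematically unifiable, the first test eventually succeeds. If it is schematically unifiable, the second test eventually succeeds by Theorem~\ref{thm:extension}. The answer is correct by Lemma~\ref{lem:sound}.\qed
\end{proof}

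The restriction on the width enters through Lemma~\ref{lem:steps}. To see that it is necessary, we use the theorem of Devienne, Leb\`egue and Routier~\cite{DLR93}: it is undecidable, given terms $\alpha,\beta,\gamma$, whether resolution of the goal $p(\gamma)$ with the clause $p(\alpha)\leftarrow p(\beta)$, using the occurs check, continues forever.

\begin{proposition}\label{prop:two}
Schematic unifiability is undecidable for semiloops of width at most two, even if $U$ is a single equation $L_0\unif s$ in which $s$ shares no variable symbol with $t$.
\end{proposition}
\begin{proof}
Write $\alpha,\beta$ over $X_0,\dots,X_{M-1}$ with $M\ge2$, and write $\gamma$ over $Z_1,Z_2,\dots$. The derivation continues forever iff
\[ D=\{\gamma\unif\alpha\}\cup\{\sh{Mi}(\beta)\unif\sh{M(i+1)}(\alpha)\mid i\ge0\} \]
is finitely unifiable. With a binary symbol $f$, put
\begin{align*}
w&=f(Y_1,\dots f(Y_{M-1},\,f(f(\beta,Y_M),Y_M))\dots),\\
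t&=f(f(\alpha,w),L_1),\qquad s=f(f(\gamma,Z_0),Z_0).
\end{align*}
Decomposing $s\unif t_0$ gives $\gamma\unif\alpha$, $Z_0\unif w$ and $L_1\unif w$. For $0<j<M$, the equation $L_j\unif t_j$ then binds $Y_j$ to $\sh{j}(f(\alpha,w))$ and binds $L_{j+1}$ to the rest of $w$. We arrive at $L_M\unif f(f(\beta,Y_M),Y_M)$, which has the form of the initial equation, and the process repeats.

Thus $U\cup T[0,Mi+1)$ is equivalent to the first $i+1$ equations of $D$ together with bindings for distinct variables among $Z_0$, the $L_j$ and the $Y_j$. None of these variables occurs in $D$. The right sides of the bindings contain neither $Z_0$ nor any $L_j$, and the right side for $Y_j$ contains $Y_{j'}$ only if $j'>j$. So the bindings are acyclic and do not affect unifiability. By Lemma~\ref{lem:system}, the semiloop is schematically unifiable iff $D$ is finitely unifiable.\qed
\end{proof}
These semiloops are primitive. So the unrestricted completeness conjectured in~\cite{Cerna23} cannot hold for any sound and terminating algorithm.

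\section{Conclusion}\label{sec:conclusion}
We have shown that semiloop unification is decidable when the rule uses at most one variable sequence besides the recursion symbol, and that this bound cannot be raised. Every positive instance has a finite witness that can be checked: a closed periodic extension, a completion of its counter graph, and a colouring. Such witnesses are sound at every width.

Several questions remain. The bound $B$ of Lemma~\ref{lem:separation} and the sets $H(b)$ of Lemma~\ref{lem:cert} are obtained non-constructively, so the proof gives no complexity bound. Theorem~\ref{thm:invariant} establishes repetition only for a generalization of the state. We have not decided whether the state itself must repeat at width one, nor whether the particular sufficient condition of~\cite{Cerna21} is necessary. Finally, our main theorem does not cover initial problems in which $L$ occurs with several indices, or the loops of~\cite{Cerna21}, which have a recursive term on each side.

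\begin{thebibliography}{99}
\bibitem{BS01} Baader, F., Snyder, W.: Unification theory. In: Handbook of Automated Reasoning, vol.~I, pp. 445--532. Elsevier and MIT Press (2001)
\bibitem{Buchi62} B\"uchi, J.R.: On a decision method in restricted second order arithmetic. In: Logic, Methodology and Philosophy of Science, pp. 1--11. Stanford University Press (1962)
\bibitem{Cerna21} Cerna, D.M.: A special case of schematic syntactic unification. In: SYNASC 2021. IEEE (2021). arXiv:2201.10298
\bibitem{Cerna23} Cerna, D.M.: Schematic unification. arXiv:2306.09152 (2023)
\bibitem{CLL21} Cerna, D.M., Leitsch, A., Lolic, A.: Schematic refutations of formula schemata. J. Autom. Reason. \textbf{65}(5), 599--645 (2021)
\bibitem{Courcelle83} Courcelle, B.: Fundamental properties of infinite trees. Theor. Comput. Sci. \textbf{25}, 95--169 (1983)
\bibitem{Devienne90} Devienne, P.: Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming. Theor. Comput. Sci. \textbf{75}, 157--215 (1990)
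\bibitem{DLR93} Devienne, P., Leb\`egue, P., Routier, J.-C.: Halting problem of one binary Horn clause is undecidable. In: STACS 1993. LNCS, vol.~665, pp. 48--57. Springer (1993)
\bibitem{GS66} Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages. Pacific J. Math. \textbf{16}(2), 285--296 (1966)
\bibitem{HG97} Hermann, M., Galbav\'y, R.: Unification of infinite sets of terms schematized by primal grammars. Theor. Comput. Sci. \textbf{176}, 111--158 (1997)
\bibitem{LL24} Leitsch, A., Lolic, A.: Herbrand's theorem in refutation schemata. arXiv:2402.13905 (2024)
\bibitem{Parikh66} Parikh, R.J.: On context-free languages. J. ACM \textbf{13}(4), 570--581 (1966)
\bibitem{PW78} Paterson, M.S., Wegman, M.N.: Linear unification. J. Comput. Syst. Sci. \textbf{16}(2), 158--167 (1978)
\bibitem{SS88} Schmidt-Schau\ss, M.: Implication of clauses is undecidable. Theor. Comput. Sci. \textbf{59}, 287--296 (1988)
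\bibitem{Senizergues01} S\'enizergues, G.: $L(A)=L(B)$? Decidability results from complete formal systems. Theor. Comput. Sci. \textbf{251}, 1--166 (2001)
\bibitem{VP75} Valiant, L.G., Paterson, M.S.: Deterministic one-counter automata. J. Comput. Syst. Sci. \textbf{10}(3), 340--350 (1975)
\end{thebibliography}
\end{document}
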